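\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}

\title{Sharp Bounds for Shared Linear Representations\\ and Random Operators with Independent Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, the expected norm of a Gaussian matrix whose rows are independent and have arbitrary covariances. It is the square root of the largest eigenvalue of the summed covariances, plus the expected length of the longest row. For commuting covariances this is Lata{\l}a's conjecture, proved by Lata{\l}a, van Handel and Youssef. The general case gives, on every sample, the exact order of the Gaussian complexity of vector-valued linear classes under a trace-norm constraint, or under any rotation-invariant constraint on a shared representation. The operator norm bound also holds for subgaussian rows, with small explicit constants. The proof is a short supermartingale argument.
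\end{abstract}

\section{Introduction}

This paper is concerned with the statistical cost of learning a linear representation which is shared by $T$ tasks or categories. The basic example is the class of linear maps from a Hilbert space $H$ to $\R^T$ with bounded trace norm. In the framework of Maurer and Pontil \cite{MP16} its complexity is proportional to the expected norm of a random operator
\begin{equation*}
D:v\in H\mapsto\big(\ip{X_1}{v},\dots,\ip{X_T}{v}\big)\in\R^T .
\end{equation*}
The rows $X_t$ are independent, and the covariance $C_t$ of $X_t$ is the unnormalized covariance of the data seen by output $t$. For a sample of size $N$ they prove
\begin{equation}\label{eq:old}
\E\|D\|_\infty\le\sqrt{\lm\Big(\sum_tC_t\Big)}+\sqrt{2(\ln N+1)\max_t\tr(C_t)} .
\end{equation}
The first term accounts for the individual outputs and the second for the search for a representation. Different tasks see different data, so the $C_t$ are arbitrary positive operators, and to find the true cost of the search one has to understand $\|D\|_\infty$ in this generality.

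The paper makes two contributions.
\begin{itemize}
\item We find the order of $\E\|D\|_\infty$ for all Gaussian operators with independent rows, and more generally that of every unitarily invariant norm of $D^*D$. This extends the main theorem of \cite{LHY} from independent entries to independent rows, by a different method.
\item We deduce matching upper and lower complexity bounds for shared linear representations. They apply to multi-task learning and to the coding schemes for multi-category learning considered in \cite{MP16}.
\end{itemize}

The central result is that for centered Gaussian rows
\begin{equation}\label{eq:new}
\E\|D\|_\infty\asymp\sqrt{\lm\Big(\sum_tC_t\Big)}+\E\max_t\|X_t\| ,
\end{equation}
where $\asymp$ denotes equality up to universal constant factors. Each term on the right is an evident lower bound, up to a constant. The theorem says that nothing else can make the norm large, whatever the dimension and the relative position of the covariances. In explicit form, and also for Rademacher sums and other subgaussian rows,
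\begin{equation*}
\E\|D\|_\infty\le\sqrt{\lm\Big(\sum_tC_t\Big)}+2\max_t\sqrt{\tr(C_t)}+6\max_t\sqrt{\lm(C_t)\ln(t+1)} .
\end{equation*}
In contrast to \eqref{eq:old}, the logarithm multiplies the largest eigenvalue of a task and not its trace, and it involves neither the sample size nor the dimension.

Section \ref{sec:2} reduces the learning problems to the operator $D$. Section \ref{sec:3} states the complexity bounds and then the theorems on random operators from which they follow. Complete proofs are in the appendix.

\subsection{Previous Work}

Inequality \eqref{eq:old} extends a multi-task bound in \cite{MP13}. Its logarithm comes from general matrix concentration inequalities of the kind developed in \cite{Rudelson,Tropp}.

Sharp results were known in two special cases. For identically distributed Gaussian rows, \eqref{eq:new} follows from the Chevet--Gordon inequality \cite{Gordon}. If the $C_t$ commute, then $D$ has independent entries in a suitable basis, and \eqref{eq:new} is a conjecture of Lata{\l}a (see \cite{Latala}). It was proved by Lata{\l}a, van Handel and Youssef \cite{LHY}, together with its analogue for Schatten norms, following work of Bandeira and van Handel \cite{BH}. These proofs expand traces of powers into sums over paths and depend on the common eigenbasis. Independent non-Gaussian entries are studied in \cite{Seginer,LS,TwoSided}.

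For covariances which do not commute, the best bound we know of comes from the theory of Bandeira, Boedihardjo and van Handel \cite{BBH}, which improved on \cite{BB}. In dimension $d$ it gives
\begin{equation*}
\E\|D\|_\infty\le(1+\varepsilon)\Big(\sqrt{\lm\big({\textstyle\sum_t}C_t\big)}+\max_t\sqrt{\tr(C_t)}\Big)+c_\varepsilon\max_t\sqrt{\lm(C_t)}\,\ln^{3/2}(d+T).
\end{equation*}
The constant of the trace term is better than ours. The last term, however, depends on the dimension and has a larger power of the logarithm, so this bound cannot be reversed.

Our proof uses the barrier method of Batson, Spielman and Srivastava \cite{BSS}, which was applied to random rows by Srivastava and Vershynin \cite{SV}. Barriers which move in the direction of the individual covariances occur in \cite{MSS}, where a logarithm-free bound is shown to hold with positive probability. They also occur in the work of Cohen, Musco and Pachocki \cite{CMP} on online row sampling, which controls the first moment of a quadratic form in the inverse barrier. We control high moments of such forms, use these moments to verify the condition under which they remain controlled, and order the rows by the moment which each one requires.

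\section{Multi-Task and Multi-Category Complexities}\label{sec:2}

Let $H$ be a separable real Hilbert space and $\bx=(x_1,\dots,x_N)\in H^N$. We use the complexity introduced in \cite{MP16} and its Gaussian counterpart.

\begin{definition}
Let $I=(I_1,\dots,I_T)$ be a family of subsets of $\{1,\dots,N\}$. For a class $\mathcal F$ of functions $f:H\to\R^T$ put
\begin{equation*}
R_I(\mathcal F,\bx)=\frac1N\,\E\sup_{f\in\mathcal F}\sum_{t=1}^T\sum_{i\in I_t}\epsilon_{ti}f_t(x_i),
\end{equation*}
with independent uniform signs $\epsilon_{ti}$. Replacing the signs by independent standard normal variables $\gamma_{ti}$ defines $G_I(\mathcal F,\bx)$.
\end{definition}

One always has $R_I\le\sqrt{\pi/2}\,G_I$.

\subsection{The Index Sets}

The set $I_t$ lists the examples on which output $t$ is evaluated. In multi-task learning the $I_t$ partition the sample into $T$ sets of size $n=N/T$, and we write $R_{\rm mt}$ and $G_{\rm mt}$. In 1-vs-all multi-category learning every $I_t$ is the whole sample. In the 1-vs-1 scheme $t$ is a pair of categories and $I_t$ contains the examples of both. For Lipschitz losses, contraction inequalities \cite{Maurer16} bound the dominant term of the uniform estimation error by a multiple of $R_I$; see \cite[Section 2]{MP16}.

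\subsection{A Common Operator to Bound}

For $x\in H$ let $Q_xv=\ip vx\,x$. The empirical covariances are $\hat C=N^{-1}\sum_iQ_{x_i}$ and $\hat C_t=|I_t|^{-1}\sum_{i\in I_t}Q_{x_i}$. Put
\begin{equation}\label{eq:rows}
X_t=\sum_{i\in I_t}\epsilon_{ti}x_i,\qquad C_t=\sum_{i\in I_t}Q_{x_i},\qquad (Dv)_t=\ip{X_t}v .
\end{equation}
For any class $\cW$ of linear maps $W:H\to\R^T$ we then have
\begin{equation}\label{eq:dual}
R_I(\cW,\bx)=\frac1N\,\E\sup_{W\in\cW}\tr(W^*D).
\end{equation}
The same holds for $G_I$ with Gaussian rows $X_t\sim\mathcal N(0,C_t)$. The rows are independent even if the sets $I_t$ overlap.

\begin{definition}
Let $\Gamma$ be a positive trace-class operator. A random vector $X$ in $H$ is $\Gamma$-subgaussian if $\E\exp\ip Xv\le\exp(\ip{\Gamma v}v/2)$ for all $v\in H$.
\end{definition}

Both the Rademacher and the Gaussian rows are $C_t$-subgaussian. Whenever operators $C_1,\dots,C_T$ are given we write
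\begin{equation*}
C=\sum_tC_t,\qquad\sigma_t=\sqrt{\lm(C_t)},\qquad\tau_t=\sqrt{\tr(C_t)} .
\end{equation*}
We number them so that $\sigma_1\ge\dots\ge\sigma_T$, and define
\begin{equation*}
\sigma=\sqrt{\lm(C)},\qquad\tau=\max_t\tau_t,\qquad\omega=\max_t\sigma_t\sqrt{\ln(t+1)} .
\end{equation*}
Rows with $C_t=0$ vanish and will be ignored.

\section{Sharp Bounds}\label{sec:3}

We begin with the trace norm, pass to general constraints on the representation, and then state the results on random operators.

\subsection{Trace-Norm Classes}

For $B>0$ let $\cW_{\tr}=\{W:H\to\R^T:\|W\|_{\tr}\le B\sqrt T\}$.

\begin{theorem}\label{thm:trace}
For any sample $\bx$ and any $I$, let $C_t$ be as in \eqref{eq:rows} and put
$\beta=B\sqrt T\,(\sigma+2\tau+6\omega)/N$. Then
\begin{equation*}
\frac{\beta}{28}\le G_I(\cW_{\tr},\bx)\le\beta
\qquad\text{and}\qquad
\frac{B\sqrt T}{\sqrt2\,N}\max\{\sigma,\tau\}\le R_I(\cW_{\tr},\bx)\le\beta .
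\end{equation*}
\end{theorem}

For multi-task learning with $\|x_i\|=1$ the upper bound reads
\begin{equation*}
R_{\rm mt}(\cW_{\tr},\bx)\le B\left(\sqrt{\frac{\lm(\hat C)}n}+\frac{2+6\max_t\sqrt{\lm(\hat C_t)\ln(t+1)}}{\sqrt{nT}}\right).
\end{equation*}
Several consequences follow.

\begin{enumerate}
\item If $\omega\le\max\{\sigma,\tau\}$, the two Rademacher bounds agree within a factor of $13$ and no logarithm remains. This is so when each output sees data of effective dimension $\tr(\hat C_t)/\lm(\hat C_t)\ge\ln(t+1)$.

\item It is also so when every example belongs to at least $\ln(T+1)$ of the sets $I_t$, because then $C\succeq\ln(T+1)\,C_t$. This covers 1-vs-all and 1-vs-1 learning on every sample.

\item The term $\omega$ cannot be improved in general. Repeating every example $k$ times leaves the $\hat C_t$ unchanged and divides $\beta$ by $\sqrt k$, while $\sqrt k\,R_I$ tends to the Gaussian complexity of the original sample by the central limit theorem. So the multi-task bound is optimal, up to a constant, among all bounds of the form $n^{-1/2}\Psi(\hat C_1,\dots,\hat C_T)$.

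\item In \cite{MP16} the benefit of sharing is measured against the class $\cW_{2,2}$ of maps with Hilbert--Schmidt norm at most $B\sqrt T$. For unit inputs its multi-task complexity is shown there to lie between $B/\sqrt{2n}$ and $B/\sqrt n$. Under the condition in item 1 we therefore obtain
\begin{equation*}
\frac{R_{\rm mt}(\cW_{\tr},\bx)}{R_{\rm mt}(\cW_{2,2},\bx)}\asymp\frac1{\sqrt{\min\{T,\,1/\lm(\hat C)\}}} .
\end{equation*}
\end{enumerate}

For random inputs the bound can be expressed by the true covariances, and it is then sharp for the Rademacher complexity even with one example per task.

\begin{theorem}\label{thm:random}
In multi-task learning suppose that all inputs are independent and that those of task $t$ are $\Gamma_t$-subgaussian, where $\lm(\Gamma_t)$ is nonincreasing in $t$. Let $\bar\Gamma=T^{-1}\sum_t\Gamma_t$. Then
\begin{equation*}
\E R_{\rm mt}(\cW_{\tr},\bx)\le B\left(\sqrt{\frac{\lm(\bar\Gamma)}n}+\frac{2\max_t\sqrt{\tr(\Gamma_t)}+6\max_t\sqrt{\lm(\Gamma_t)\ln(t+1)}}{\sqrt{nT}}\right).
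\end{equation*}
If the inputs of task $t$ have law $\mathcal N(0,\Gamma_t)$, the left side is at least $1/28$ times the right side.
\end{theorem}

\subsection{Composite Linear Classes}

Let $\cW\ne\{0\}$ be a nonempty bounded set of linear feature maps $W:H\to\R^K$. We call it rotation invariant if $WU\in\cW$ for every $W\in\cW$ and every orthogonal operator $U$ on $H$. This means that only the singular values $s_1(W)\ge s_2(W)\ge\dots$ are constrained. Let $\cV$ be the set of linear maps $V:\R^K\to\R^T$ with Hilbert--Schmidt norm at most $B\sqrt T$, and let $\cV\cW=\{VW:V\in\cV,\,W\in\cW\}$.

A \emph{symmetric norm} is a norm $\Phi$ on finitely supported real sequences which is invariant under permutations and changes of sign. For a positive operator $A$ of finite rank, $\Phi(A)$ denotes the norm of its sequence of eigenvalues. The class $\cW$ defines the symmetric norm
\begin{equation*}
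\Phi_{\cW}(y)=\sup_{W\in\cW}\sum_ks_k(W)^2\,y_k^*,
\end{equation*}
where $y^*$ is the nonincreasing rearrangement of $(|y_k|)$.

\begin{theorem}\label{thm:composite}
Let $\cW$ be rotation invariant, let $C_t$ be as in \eqref{eq:rows}, and let $g_t\sim\mathcal N(0,C_t)$ be independent. Then, with constants which do not depend on $\cW$,
\begin{equation*}
G_I(\cV\cW,\bx)\asymp\frac{B\sqrt T}N\left(\sqrt{\Phi_{\cW}(C)}+\sqrt{\E\,\Phi_{\cW}\big(\|g_1\|^2,\dots,\|g_T\|^2\big)}\right).
\end{equation*}
\end{theorem}

Up to a constant, the first term is the largest complexity obtained by fixing a single $W\in\cW$ in advance. The second term depends only on the spectra of the individual $C_t$. Thus the relative position of the tasks matters only through the pooled covariance.

As an example take subspace learning, where $\cW=\{W:WW^*=\Id\}$ and $K\le\min\{T,\dim H\}$. Then $\Phi_{\cW}(y)=y_1^*+\dots+y_K^*$. If $\|x_i\|=1$ and $\lm(\hat C_t)\le1/\ln(T+1)$, then $\E\|g_t\|^2=n$ and, by Gaussian concentration, $\E\max_t\|g_t\|^2\asymp n$. Hence
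\begin{equation*}
G_{\rm mt}(\cV\cW,\bx)\asymp B\left(\sqrt{\frac{\lambda_1(\hat C)+\dots+\lambda_K(\hat C)}n}+\sqrt{\frac K{nT}}\right),
\end{equation*}
where $\lambda_k(\hat C)$ is the $k$-th largest eigenvalue of $\hat C$.

\subsection{Operators with Independent Rows}

All of the above rests on the following theorem, which is our main result.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_T$ be independent random vectors in $H$, let $X_t$ be $C_t$-subgaussian, and let $(Dv)_t=\ip{X_t}v$.
\begin{enumerate}
\item[(i)] We have $\E\|D\|_\infty\le\sigma+2\tau+6\omega$, and for every $r>0$
\begin{equation*}
\Pr\{\|D\|_\infty>\sigma+2r\}\le2\sum_t\exp\left(-\frac{(r-\tau_t)_+^2}{2\sigma_t^2}\right).
\end{equation*}
\item[(ii)] If $X_t\sim\mathcal N(0,C_t)$ and $m=\E\max_t\|X_t\|$, then
\begin{equation*}
\max\left\{\sqrt{2/\pi}\,\sigma,\ m,\ \frac{\sigma+2\tau+6\omega}{28}\right\}\le\E\|D\|_\infty\le\sigma+27\,m .
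\end{equation*}
\item[(iii)] There is a universal constant $c$ with the following property. If $X_t\sim\mathcal N(0,C_t)$, $\dim H<\infty$ and $y=(\|X_1\|^2,\dots,\|X_T\|^2)$, then for every symmetric norm $\Phi$
\begin{equation*}
\max\{\Phi(C),\E\Phi(y)\}\le\E\Phi(D^*D)\le c\,\big(\Phi(C)+\E\Phi(y)\big).
\end{equation*}
\end{enumerate}
\end{theorem}

For diagonal $C_t$ and $\Phi=\|\cdot\|_{q/2}$ with $2\le q\le\infty$, part (iii) gives the rectangular form of the Schatten norm theorem of \cite{LHY}. By monotone convergence and the integrability of Gaussian seminorms, part (ii) also settles the case of infinitely many independent centered Gaussian rows. They define a bounded operator almost surely if and only if $\sum_tC_t$ is bounded and $\sup_t\|X_t\|<\infty$ almost surely.

We derive Theorem \ref{thm:main} from a stronger statement about the order $\preceq$ of symmetric operators. Note that $D^*D=\sum_tQ_{X_t}$.

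\begin{theorem}\label{thm:delete}
Let $\dim H<\infty$, let $X_1,\dots,X_T$ be independent, and let $X_t$ be $C_t$-subgaussian. For every $\alpha\in(0,1)$ and $r>0$ there is a random set $J\subseteq\{1,\dots,T\}$, determined by $X_1,\dots,X_T$, such that always
\begin{equation*}
\sum_{t\notin J}Q_{X_t}\preceq\frac1{1-\alpha}\,C+\frac{4r^2}\alpha\,\Id ,
\end{equation*}
and such that for every $t$
\begin{equation*}
\Pr\{t\in J\}\le\pi_t(r):=2\exp\left(-\frac{(r-\tau_t)_+^2}{2\sigma_t^2}\right).
\end{equation*}
\end{theorem}

The number $\pi_t(r)$ is twice the usual bound on $\Pr\{\|X_t\|>r\}$, and does not depend on the other rows.

\medskip
\noindent\emph{Idea of proof for Theorem \ref{thm:delete}.}
We start from a multiple $A_0$ of the identity. At step $t$ we add $C_t/(1-\alpha)$ and subtract $Q_{X_t}$, unless the row is rejected, and we want the resulting operator $A_t$ to stay positive definite. For fixed $v$, the relative change of $\ip{A_t^{-1}v}v$ in one step is bounded by a squared subgaussian variable minus a compensator. The $p$-th power of this quadratic form is therefore a supermartingale, as long as $\lm(A_{t-1}^{-1}C_t)$ is at most of order $1/p$.

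Taking $v=X_s$ shows that a later row $s$ is unlikely to destroy positivity. Taking for $v$ an independent $\mathcal N(0,C_s)$ vector shows that the eigenvalue condition is likely to hold at step $s$. Here the required factor $p$ is supplied by the growth of Gaussian moments. Different rows need different exponents $p$, and a step which is admissible for one exponent is admissible for all smaller ones. We therefore treat the rows in order of decreasing exponent.

\section{Conclusion}

The expected norm of a Gaussian operator with independent rows is determined by its pooled covariance and its longest row. As a consequence, the Gaussian complexity of the composite linear classes of Section \ref{sec:3} is now known up to constants on every sample.

Two questions remain open. On a fixed sample our Rademacher bounds need not match when $\omega$ is much larger than $\sigma+\tau$. For instance, with one example per task and orthonormal inputs we have $\|D\|_\infty=1$ and $\omega=\sqrt{\ln(T+1)}$. A formula for this regime would have to include the case of weighted sign matrices \cite{Seginer,LS,TwoSided}. We also do not know whether $2\tau$ can be replaced by $(1+\varepsilon)\tau$ at the price of a larger multiple of $\omega$.

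\appendix
\section{Appendix}

We first prove Theorem \ref{thm:delete}, then Theorem \ref{thm:main}, and finally the complexity bounds. The letter $\gamma$ denotes a standard normal variable or vector.

\subsection{A Single Row}

In the next lemma the Gaussian linearization is as in \cite{HKZ}, and the comparison of moment bounds with exponential bounds is from \cite{PN}.

\begin{lemma}\label{lem:row}
Let $\dim H<\infty$, let $X_t$ be $C_t$-subgaussian with $C_t\neq0$, and let $g_t\sim\mathcal N(0,C_t)$.
\begin{enumerate}
\item[(i)] If $w\in H$ and $a=\ip{C_tw}w<1/2$, then $\E\exp(\ip{X_t}w^2)\le\exp\big(a/(1-2a)\big)$.
\item[(ii)] If $M\succeq0$, $\kappa=\lm(M^{1/2}C_tM^{1/2})$ and $p\ge1$ is an integer, then $(2p\kappa/3)^p\le\E\ip{Mg_t}{g_t}^p$.
\item[(iii)] If $r>\tau_t$, there is an integer $p\ge1$ with
$\E(\|X_t\|/r)^{2p}+\E(\|g_t\|/r)^{2p}\le\pi_t(r)$.
\end{enumerate}
\end{lemma}

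\begin{proof}
For a linear map $L$ from $H$ to a Euclidean space and an independent $\gamma$,
\begin{equation}\label{eq:lin}
\E e^{\|LX_t\|^2/2}=\E e^{\ip{X_t}{L^*\gamma}}\le\E e^{\ip{g_t}{L^*\gamma}}=\E e^{\|Lg_t\|^2/2}.
\end{equation}
Moreover, since $-\ln(1-x)\le x/(1-x)$, for scalar $\gamma$ and $0\le a<1/2$ we have
\begin{equation}\label{eq:chi}
\E e^{a\gamma^2}=(1-2a)^{-1/2}\le e^{a/(1-2a)} .
\end{equation}

(i) Apply \eqref{eq:lin} with $L=\sqrt2\ip\cdot w$, and then \eqref{eq:chi}.

(ii) Let $u$ be a unit eigenvector of $M^{1/2}C_tM^{1/2}$ for the eigenvalue $\kappa$. Then $\ip{Mg_t}{g_t}\ge\ip{M^{1/2}g_t}u^2$, and $\ip{M^{1/2}g_t}u$ is centered normal with variance $\kappa$. So $\E\ip{Mg_t}{g_t}^p\ge\kappa^p\prod_{i=1}^p(2i-1)$. By concavity of the logarithm
\begin{equation*}
\sum_{i=1}^p\ln(2i-1)\ge\frac12\int_0^{2p}\ln x\,dx=p\ln\frac{2p}e\ge p\ln\frac{2p}3 .
\end{equation*}

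(iii) Let $s=(1-\tau_t/r)/(2\sigma_t^2)>0$, so that $1-2s\sigma_t^2=\tau_t/r$. By \eqref{eq:lin}, and by \eqref{eq:chi} applied in an eigenbasis of $C_t$,
\begin{equation*}
\E e^{s\|X_t\|^2}\le\E e^{s\|g_t\|^2}\le\exp\left(\frac{s\tau_t^2}{1-2s\sigma_t^2}\right)=e^{s\tau_tr}.
\end{equation*}
Write $m_p=\E(\|X_t\|/r)^{2p}+\E(\|g_t\|/r)^{2p}$. Expanding the exponentials gives
\begin{equation*}
\sum_{p\ge0}e^{-sr^2}\frac{(sr^2)^p}{p!}\,m_p\le2e^{-sr(r-\tau_t)}=\pi_t(r).
\end{equation*}
The weights on the left sum to one, so $m_p\le\pi_t(r)$ for some $p\ge0$. Since $m_0=2>\pi_t(r)$, this $p$ is at least $1$.
\end{proof}

\subsection{The Barrier Process}

\begin{proof}[Proof of Theorem \ref{thm:delete}]
A row with $\tau_t\ge r$ has $\pi_t(r)=2$ and can be put into $J$ at once. Omitting it only decreases $C$, so we may assume $r>\tau_t$ for all $t$. Let $p_t$ be the exponent given by Lemma \ref{lem:row}(iii). The statement does not depend on the numbering of the rows, and in this proof we renumber them so that
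\begin{equation*}
p_1\ge p_2\ge\dots\ge p_T .
\end{equation*}
Put $\eta=\alpha/4$ and $\delta=1/(1-\alpha)=1/(1-4\eta)$.

\medskip\noindent\emph{Constructing the set $J$.}
Let $A_0=(r^2/\eta)\,\Id$. Given a positive definite $A_{t-1}$, define
\begin{equation*}
M_t=(A_{t-1}+\delta C_t)^{-1},\qquad\kappa_t=\lm\big(M_t^{1/2}C_tM_t^{1/2}\big).
\end{equation*}
Let $\chi_t=1$ if both
\begin{equation}\label{eq:accept}
p_t\kappa_t\le3\eta/2\qquad\text{and}\qquad\ip{M_tX_t}{X_t}\le\eta ,
\end{equation}
and let $\chi_t=0$ otherwise. Set
\begin{equation*}
A_t=A_{t-1}+\delta C_t-\chi_tQ_{X_t}=M_t^{-1}-\chi_tQ_{X_t}.
\end{equation*}
The second condition in \eqref{eq:accept} gives $A_t\succeq(1-\eta)M_t^{-1}$, so $A_t$ is again positive definite. Let $J=\{t:\chi_t=0\}$. The operator inequality of the theorem is the statement $A_T\succeq0$, and it remains to bound $\Pr\{t\in J\}$. Observe that $A_{t-1}$, $M_t$ and $\kappa_t$ depend only on $X_1,\dots,X_{t-1}$.

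\medskip\noindent\emph{Bounding one step.}
Fix $v\ne0$ and let $q_t=\ip{A_t^{-1}v}v>0$. By the Sherman--Morrison formula and \eqref{eq:accept},
\begin{equation}\label{eq:up}
q_t\le\ip{M_tv}v+\frac{\chi_t}{1-\eta}\ip{X_t}{M_tv}^2 .
\end{equation}
For every $u$ we have $\ip{A_{t-1}^{-1}v}v\ge2\ip vu-\ip{A_{t-1}u}u$. With $u=M_tv$ and $A_{t-1}=M_t^{-1}-\delta C_t$ this becomes
\begin{equation}\label{eq:down}
q_{t-1}\ge\ip{M_tv}v+\delta\ip{C_tM_tv}{M_tv}.
\end{equation}
Put $w=M_tv/\sqrt{q_{t-1}}$ and $a=\ip{C_tw}w$. By the definition of $\kappa_t$ and \eqref{eq:down},
\begin{equation*}
a\le\kappa_t\ip{M_tv}v/q_{t-1}\le\kappa_t .
\end{equation*}
Combining \eqref{eq:up} and \eqref{eq:down} we find
\begin{equation}\label{eq:step}
\frac{q_t}{q_{t-1}}\le1-\delta a+\frac{\chi_t\ip{X_t}w^2}{1-\eta}\le\exp\left(-\delta a+\frac{\chi_t\ip{X_t}w^2}{1-\eta}\right).
\end{equation}

\medskip\noindent\emph{Bounding the moments.}
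We claim that
\begin{equation}\label{eq:super}
\E\big[q_t^p\,\big|\,X_1,\dots,X_{t-1}\big]\le q_{t-1}^p\qquad\text{for }1\le p\le p_t .
\end{equation}
Condition on $X_1,\dots,X_{t-1}$, which fixes $w$, $a$ and $\kappa_t$. If $p_t\kappa_t>3\eta/2$, then $\chi_t=0$ and \eqref{eq:step} gives $q_t\le q_{t-1}$. Otherwise $2pa\le3\eta<1-\eta$. Lemma \ref{lem:row}(i) then applies to the vector $w\sqrt{p/(1-\eta)}$ and yields
\begin{equation*}
\E\exp\left(\frac{p\ip{X_t}w^2}{1-\eta}\right)\le\exp\left(\frac{pa}{1-\eta-2pa}\right)\le\exp\left(\frac{pa}{1-4\eta}\right)=e^{p\delta a}.
\end{equation*}
Together with \eqref{eq:step} and $\chi_t\le1$ this proves \eqref{eq:super}.

Now fix a row $s$ and let $p=p_s$. By our ordering, \eqref{eq:super} holds with this $p$ for all $t<s$. Since $M_s\preceq A_{s-1}^{-1}$, we conclude that
\begin{equation}\label{eq:moment}
\E\ip{M_sv}v^p\le\E q_{s-1}^p\le q_0^p=\eta^p\,(\|v\|/r)^{2p}\qquad\text{for every }v\in H .
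\end{equation}

\medskip\noindent\emph{Bounding the probability of rejection.}
The operator $M_s$ does not depend on the choice of $v$. By Fubini's theorem we may therefore integrate \eqref{eq:moment} over any random $v$ which is independent of $M_s$. With $v=X_s$, Markov's inequality gives
\begin{equation*}
\Pr\{\ip{M_sX_s}{X_s}>\eta\}\le\E(\|X_s\|/r)^{2p}.
\end{equation*}
With $v=g_s\sim\mathcal N(0,C_s)$, independent of all the rows, Markov's inequality and Lemma \ref{lem:row}(ii) give
\begin{equation*}
\Pr\{p\kappa_s>3\eta/2\}\le\eta^{-p}\,\E(2p\kappa_s/3)^p\le\eta^{-p}\,\E\ip{M_sg_s}{g_s}^p\le\E(\|g_s\|/r)^{2p}.
\end{equation*}
By the choice of $p_s$ these two bounds add up to at most $\pi_s(r)$.
\end{proof}

\subsection{The Operator Norm}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Suppose first that $\dim H<\infty$, and apply Theorem \ref{thm:delete} with $\alpha=2r/(\sigma+2r)$. If $J$ is empty, then
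\begin{equation*}
\|D\|_\infty^2\le\frac{\sigma^2}{1-\alpha}+\frac{4r^2}\alpha=(\sigma+2r)^2 .
\end{equation*}
Since $\Pr\{J\neq\emptyset\}\le\sum_t\pi_t(r)$, the tail bound follows. For general $H$ let $P$ be an orthogonal projection of finite rank. Then $PX_t$ is $PC_tP$-subgaussian, and none of $\sigma$, $\sigma_t$, $\tau_t$ increases. So the tail bound holds for $DP$, and we let $P$ increase to the identity.

Now take $r=\tau+(2+x)\omega$ with $x\ge0$. Then
\begin{equation*}
\frac{(r-\tau_t)^2}{2\sigma_t^2}\ge\frac{(2+x)^2}2\ln(t+1)\ge(2+2x)\ln(t+1).
\end{equation*}
Integrating the tail bound we obtain
\begin{align*}
\E\big(\|D\|_\infty-\sigma-2\tau-4\omega\big)_+&\le2\omega\int_0^\infty\sum_{t\ge1}2(t+1)^{-2-2x}\,dx\\
&=2\omega\sum_{k\ge2}\frac1{k^2\ln k}\le2\omega\,\frac{\pi^2/6-1}{\ln2}\le2\omega .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
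By Jensen's inequality, any real random variables $\xi_j$ satisfy
\begin{equation}\label{eq:jensen}
\E\Big(\sum_j\xi_j^2\Big)^{1/2}\ge\Big(\sum_j(\E|\xi_j|)^2\Big)^{1/2}.
\end{equation}
Applied to the coordinates of $Dv$, with $v$ a leading unit eigenvector of $C$, this gives $\E\|D\|_\infty\ge\sqrt{2/\pi}\,\sigma$. Applied to the coordinates of $X_t$ it gives $m\ge\sqrt{2/\pi}\,\tau$. Clearly $\E\|D\|_\infty\ge m$.

From $(x+s)^2/2\le x^2+s^2$ we get, for $x\ge0$,
\begin{equation}\label{eq:gtail}
\Pr\{|\gamma|>x\}=\sqrt{2/\pi}\int_0^\infty e^{-(x+s)^2/2}\,ds\ge e^{-x^2}/\sqrt2 .
\end{equation}
Fix $t$. For $s\le t$ we have $\|X_s\|\ge\sigma_t|\gamma_s|$, where the $\gamma_s$ are the normalized components of the $X_s$ along leading eigenvectors of the $C_s$. They are independent and standard normal, so by \eqref{eq:gtail}
\begin{equation*}
\Pr\Big\{\max_{s\le t}|\gamma_s|>\sqrt{\ln(t+1)}\Big\}\ge1-\exp\left(-\frac t{\sqrt2\,(t+1)}\right)\ge1-e^{-1/\sqrt8}>\frac14 .
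\end{equation*}
Hence $m\ge\omega/4$, and $2\tau+6\omega\le(\sqrt{2\pi}+24)\,m\le27m$. With part (i) this gives the upper bound. It also gives $\sigma+2\tau+6\omega\le(3\sqrt{\pi/2}+24)\,\E\|D\|_\infty\le28\,\E\|D\|_\infty$.
\end{proof}

\subsection{Symmetric Norms}

Let $\Phi_k(y)=y_1^*+\dots+y_k^*$. We use three classical facts \cite{Bhatia}.
\begin{itemize}
\item For $A\succeq0$, $\Phi_k(A)$ is the maximum of $\tr(PA)$ over orthogonal projections $P$ of rank at most $k$. In particular $\Phi_k$ is monotone and subadditive on positive operators.
\item If $\Phi_k(y)\le\Phi_k(y')$ for all $k$, then $\Phi(y)\le\Phi(y')$ for every symmetric norm (Ky Fan dominance).
\item Every symmetric norm is a convex function on positive operators.
\end{itemize}
We also use that an $L$-Lipschitz function $F$ of a standard normal vector satisfies $\mathrm{Var}(F)\le L^2$ and $\Pr\{F>\E F+s\}\le e^{-s^2/(2L^2)}$; see \cite{BLM}.

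\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Write $S=D^*D$. Since $\E S=C$, convexity gives $\Phi(C)\le\E\Phi(S)$. The vector $y$ is the diagonal of $DD^*$, which has the same nonzero eigenvalues as $S$. So $\Phi_k(y)\le\Phi_k(S)$ for all $k$, and $\Phi(y)\le\Phi(S)$. This proves the lower bound. The upper bound takes three steps.

\medskip\noindent\emph{Counting large eigenvalues.}
We first show that
\begin{equation}\label{eq:compare}
\min\{1,\pi_t(r)\}\le6\Pr\{\|X_t\|>r/4\}.
\end{equation}
If $r\le2\tau_t$, the probability on the right is at least $\Pr\{\|X_t\|^2>\tau_t^2/4\}$. This is at least $3/16$ by the Paley--Zygmund inequality, because $\E\|X_t\|^4\le3\tau_t^4$. If $r>2\tau_t$, let $x=r/(4\sigma_t)$. Then $\pi_t(r)\le2e^{-2x^2}$, while the probability is at least $e^{-x^2}/\sqrt2$ by \eqref{eq:gtail}. So \eqref{eq:compare} holds in both cases.

For $u>0$ let $\rho(u)$ be the number of eigenvalues of $S-2C$ which exceed $u$, and let $\nu(u)$ be the number of $t$ with $y_t>u$. Theorem \ref{thm:delete} with $\alpha=1/2$ and $r=4\sqrt u$ gives
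\begin{equation*}
S-2C\preceq128u\,\Id+\sum_{t\in J}Q_{X_t}.
\end{equation*}
The last sum has rank at most $|J|$, so $\rho(128u)\le|J|$. With \eqref{eq:compare} we obtain
\begin{equation}\label{eq:count}
\E\rho(128u)\le6\,\E\nu(u).
\end{equation}

\medskip\noindent\emph{Bounding a single $\Phi_k$.}
We have $\min\{k,\nu(u)\}\ge k\big(1-\prod_t(1-\mathbf 1\{y_t>u\}/k)\big)$. Since the $y_t$ are independent, it follows that
\begin{equation*}
\E\min\{k,\nu(u)\}\ge k\big(1-e^{-\E\nu(u)/k}\big)\ge\tfrac12\min\{k,\E\nu(u)\}.
\end{equation*}
By \eqref{eq:count}, therefore, $\E\min\{k,\rho(128u)\}\le12\,\E\min\{k,\nu(u)\}$. Now
\begin{equation*}
\Phi_k\big((S-2C)_+\big)=\int_0^\infty\min\{k,\rho(u)\}\,du,\qquad\Phi_k(y)=\int_0^\infty\min\{k,\nu(u)\}\,du ,
\end{equation*}
and $S\preceq2C+(S-2C)_+$. With $c_0=128\cdot12$ and $\bar y=\E y^*$ we conclude that
\begin{equation}\label{eq:bk}
b_k:=\E\Phi_k(S)\le2\Phi_k(C)+c_0\,\E\Phi_k(y)=2\Phi_k(C)+c_0\,\Phi_k(\bar y).
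\end{equation}

\medskip\noindent\emph{Bounding all $\Phi_k$ simultaneously.}
Recall that $\sigma_1\ge\dots\ge\sigma_T$. Write $X_t=C_t^{1/2}\gamma_t$ with independent standard normal vectors $\gamma_t$, and let
\begin{equation*}
F_k=\Phi_k\Big(\sum_{t>k}Q_{X_t}\Big)^{1/2}=\max_{\mathrm{rank}\,P\le k}\Big(\sum_{t>k}\|PC_t^{1/2}\gamma_t\|^2\Big)^{1/2}.
\end{equation*}
For $k\ge T$ this is zero. For $k<T$ it is a $\sigma_k$-Lipschitz function of $(\gamma_t)$ with $\E F_k\le\sqrt{b_k}$. Moreover
\begin{equation*}
k\sigma_k^2\le\sum_{t\le k}\E y_t\le\E\Phi_k(y)\le b_k .
\end{equation*}
Gaussian concentration gives $\Pr\{F_k>(1+s)\sqrt{b_k}\}\le e^{-ks^2/2}$. Summing over $k$, we see that $Z=\max_kF_k/\sqrt{b_k}$ satisfies $\Pr\{Z>1+s\}\le2e^{-s^2/2}$ for $s\ge2$. So $\E Z^2$ is bounded by a universal constant. By subadditivity and \eqref{eq:bk}, for every $k$,
\begin{equation*}
\Phi_k(S)\le\sum_{t\le k}y_t+F_k^2\le\Phi_k(y)+Z^2\big(2\Phi_k(C)+c_0\Phi_k(\bar y)\big).
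\end{equation*}
Let $\lambda(C)$ be the nonincreasing sequence of eigenvalues of $C$. The sequences $y^*$, $\lambda(C)$ and $\bar y$ are all nonnegative and nonincreasing, so the right side equals $\Phi_k\big(y^*+Z^2(2\lambda(C)+c_0\bar y)\big)$. Ky Fan dominance yields
\begin{equation*}
\Phi(S)\le\Phi(y)+Z^2\big(2\Phi(C)+c_0\Phi(\bar y)\big).
\end{equation*}
Take expectations and use $\Phi(\bar y)\le\E\Phi(y)$.
\end{proof}

\subsection{The Complexity Bounds}

\begin{proof}[Proof of Theorem \ref{thm:trace}]
The operator norm is dual to the trace norm. By \eqref{eq:dual} both complexities therefore equal $(B\sqrt T/N)\,\E\|D\|_\infty$, with Rademacher and Gaussian rows respectively. The upper bounds and the Gaussian lower bound are parts (i) and (ii) of Theorem \ref{thm:main}. For Rademacher rows, Szarek's inequality (see \cite{BLM}) gives $\E|\ip{X_t}v|\ge\sqrt{\ip{C_tv}v/2}$ for all $v$. Using this in \eqref{eq:jensen}, for the coordinates of $Dv$ and of $X_t$ as before, gives $\E\|D\|_\infty\ge\max\{\sigma,\tau\}/\sqrt2$.
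\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Regard $X_t=\sum_{i\in I_t}\epsilon_{ti}x_i$ as a function of both the signs and the inputs. The $I_t$ are disjoint, so the $X_t$ are independent. Each $X_t$ is $n\Gamma_t$-subgaussian, and for Gaussian inputs it has law $\mathcal N(0,n\Gamma_t)$. Apply parts (i) and (ii) of Theorem \ref{thm:main} with $C_t=n\Gamma_t$, and multiply by $B\sqrt T/(nT)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:composite}]
Let $S=\sum_tQ_{g_t}$. By the Cauchy--Schwarz inequality
\begin{equation*}
\sup_{V\in\cV}\sum_t(VWg_t)_t=B\sqrt T\Big(\sum_t\|Wg_t\|^2\Big)^{1/2}=B\sqrt T\,\tr(W^*WS)^{1/2}.
\end{equation*}
By von Neumann's trace inequality, the supremum of $\tr(U^*W^*WUS)$ over orthogonal $U$ equals $\sum_ks_k(W)^2\lambda_k(S)$. Rotation invariance therefore gives
\begin{equation*}
G_I(\cV\cW,\bx)=\frac{B\sqrt T}N\,\E F,\qquad F=\sup_{W\in\cW}\Big(\sum_t\|Wg_t\|^2\Big)^{1/2}=\Phi_{\cW}(S)^{1/2}.
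\end{equation*}
The variable $F$ is a seminorm of a standard normal vector. If $L$ is its Lipschitz constant, then $F$ dominates the absolute value of a linear functional of norm $L$, so $\E F\ge\sqrt{2/\pi}\,L$. Together with $\mathrm{Var}(F)\le L^2$ this gives
\begin{equation*}
(\E F)^2\le\E F^2\le(1+\pi/2)(\E F)^2 .
\end{equation*}
The result follows from Theorem \ref{thm:main}(iii), applied in the span of the sample.
\end{proof}

\end{document}
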